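# Fair Restricted Encoders at the Rate–Distortion Limit: The Worst-Case Tradeoff for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

FARE (Jovanović et al., 2023) certifies the fairness of a representation by restricting the encoder to $k$ cells. It leaves open how much a fair encoder of this kind can retain. We answer this for Gaussian features and squared loss, in the worst case over sensitive attributes with $G$ values, where the encoder does not see the attribute and $G$ is at most the dimension. The answer is obtained by deleting the top $G-1$ principal components and applying Shannon's reverse water-filling to the rest. This is the exact optimum for perfectly fair encoders with a given mutual information. For deterministic encoders with $k$ cells, it is the optimal retained variance up to a factor $1-o(1)$ as $\ln k/\ln G\to\infty$, uniformly in the dimension and the covariance. For every $k$ that is a power of two, a perfectly fair oblique decision tree achieves at least 36% of this limit. When the feature distribution is known, a nearly fair tree with the same guarantee can be learned from a number of sensitive labels that does not depend on the dimension.

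## 1 Introduction

A data producer who publishes a representation cannot control how it is used. Fair representation learning (FRL; Zemel et al., 2013) therefore asks for a representation that serves many tasks and allows no downstream classifier to discriminate.

**Restricted encoders.** Jovanović et al. (2023) showed that the second requirement can be certified from a finite sample if the encoder has only $k$ outputs. Their method, FARE, uses the leaves of an axis-aligned tree. They also test $k$-means cells, whose fairness is much worse. They leave the tradeoffs of other restricted encoders, better transfer, and a closer study of multivalued attributes to future work.

**The need for a limit.** To judge how far FARE can be improved, we need to know what the best fair $k$-cell encoder retains. Rate–distortion theory describes the cost of having few cells. It does not account for fairness, which imposes $G-1$ equations on every cell. These equations involve an attribute that may depend on the features in an arbitrary nonlinear way.

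**This work.** We determine the combined cost for Gaussian features. Let their covariance have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, let $m=G-1<d$, and define

$$V(R)=\max\Big\{\sum_{i>m}\lambda_i(1-e^{-2r_i}) \;:\; r_i\ge0,\ \sum_{i>m}r_i\le R\Big\}.\tag{1}$$

This is the variance that $R$ nats can retain after the top $m$ principal components are discarded. An attribute built from those components limits every fair encoder to about $V(\ln k)$. Our main result is that no attribute is asymptotically harder.

The idea is to reveal the features one direction at a time. Among the top $m+1$ principal directions of the remaining uncertainty, some combination satisfies all $m$ fairness equations. Revealing such combinations slowly achieves (1).

**Main contributions.** For Gaussian features, we prove:

- A lower bound on the loss of every fair or nearly fair encoder, for an explicit attribute (Section 4).
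- An asymptotically matching construction of deterministic, perfectly fair $k$-cell encoders, for every attribute (Section 5).
- Guarantees for fair oblique trees (Section 6). Randomized splits achieve (1) in the limit when rate is measured by mutual information. Deterministic splits lose a factor of at most $4\ln2$ in rate, and can be learned approximately when the feature distribution is known.

## 2 Related Work

**Tradeoffs in FRL.** Zhao et al. (2020) and Sadeghi et al. (2021) study utility and invariance for a given joint distribution, without limiting the number of cells. Divol and Gaucher (2024) characterize optimal fair regression of a scalar response for two groups, when the predictor cannot see the attribute. Gitiaux and Rangwala (2022) relate fairness to rate–distortion functions, and Zamani et al. (2024) bound the task information of perfectly fair representations under a rate constraint. LEACE (Belrose et al., 2023) removes at most $G-1$ dimensions, but protects only against linear classifiers. We know of no earlier determination of the worst case over attributes at finite rate.

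**Fair partitions.** Fair clustering (Chierichetti et al., 2017; Cheng et al., 2026) seeks to approximate the best fair partition of a given instance, using the group labels in the assignment. Optimal partitions that ignore those labels are studied in *Individual and group fairness in geographical partitioning* (2025). Our question is how good the best such partition is guaranteed to be.

**Localization.** Repeated bisection that preserves given integrals is a classical method (Lovász and Simonovits, 1993; Gromov, 2003). It already yields the endpoint $R=\infty$ of our result, which we do not claim as new. Our Gaussian observations are a discrete form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Steering that process to preserve a constraint appears in Klartag (2018) and Eldan, Koehler and Zeitouni (2022). Trees that split along principal directions were analyzed without fairness by Verma et al. (2009). Our contributions are the sharp rate under fairness constraints and its realization by $k$ perfectly fair cells.

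## 3 Background

**Fair representations.** The features $X\in\mathbb R^d$ have law $\mu=N(0,\Sigma)$ unless stated otherwise. The attribute $S$ takes each value in $\{0,\dots,m\}$ with positive probability, where $1\le m<d$. An encoder produces $Z$ from $X$, possibly using independent randomness. A *restricted encoder* is a deterministic one with at most $k$ outputs.

The unfairness $\Delta(Z)$ is the largest total variation distance between the laws of $Z$ in two groups. It equals the largest demographic parity distance of any downstream classifier, which is the quantity FARE certifies. Let $P_g$ be the law of $X$ in group $g$, and put

$$f_g=\frac{dP_g}{d\mu}-\frac{dP_0}{d\mu},\qquad g=1,\dots,m.$$

Then $f=(f_1,\dots,f_m)$ is bounded and has mean zero. We call $Z$ *perfectly fair* if $\Delta(Z)=0$, or equivalently if $\mathbb E[f(X)\mid Z]=0$.

**Utility.** We measure the retained variance

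$$U(Z)=\operatorname{tr}\Sigma-\mathbb E\,|X-\mathbb E[X\mid Z]|^2 .$$

The subtracted term is the $k$-means objective. $U(Z)$ also measures transfer: it is the variance of the task $\langle\beta,X\rangle$ explained by $Z$, averaged over $\beta\sim N(0,I)$.

**Water-filling.** The function $V$ is concave and increasing, with $V(0)=0$. It has the standard parametrization (Cover and Thomas, 2006)

$$V(R)=\sum_{i>m}(\lambda_i-\theta)_+,\qquad R=\tfrac12\sum_{i>m}\big(\ln(\lambda_i/\theta)\big)_+,\qquad V'(R)=2\theta,\tag{2}$$

where $0<\theta\le\lambda_{m+1}$. Other standard facts are stated in Appendix A.

## 4 The Limit for Fair Restricted Encoders

We first define the best guarantee that an FRL method can offer.

**Definition 4.1.** Let $U^\star(k)=\inf_S\sup_Z U(Z)$. The infimum is over attributes with $G$ values, and the supremum is over restricted encoders with at most $k$ cells that are perfectly fair for $S$. Define $U^\star_{\rm info}(R)$ in the same way, using all perfectly fair encoders with $I(X;Z)\le R$.

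**Theorem 4.2.** *Let $X\sim N(0,\Sigma)$ and $2\le G\le d$. There is an absolute constant $c_0$ such that:*

*(a) For every $R\ge0$, $\;U^\star_{\rm info}(R)=V(R)$.*

*(b) For every $k\ge3$,*
$$\Big(1-c_0\sqrt{\frac{\ln(G\ln k)}{\ln k}}\Big)V(\ln k)\ \le\ U^\star(k)\ \le\ V(\ln k).$$

*(c) For every attribute and every $k=2^T$, some perfectly fair oblique tree with $k$ leaves has $U(Z)\ge V(T/4)\ge0.36\,V(\ln k)$.*

**A hard attribute.** We begin with the impossibility result. It also covers encoders with a small positive certificate.

**Theorem 4.3.** *Let $X\sim N(0,\Sigma)$ and $\tau\in(0,1)$. There is an attribute with $G$ values such that every encoder with $\Delta(Z)\le\tau$ and $I(X;Z)\le R$ satisfies*

$$U(Z)\le V(R)+5\tau\ln(e/\tau)\,(\lambda_1+\dots+\lambda_m).$$

*The same bound holds if, in place of $\Delta(Z)\le\tau$, the reconstruction $\mathbb E[X\mid Z]$ has the same mean in all groups.*

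*Proof.* Let $\xi_1,\dots,\xi_d$ be the standardized principal components, and let $\hat\xi_i=\mathbb E[\xi_i\mid Z]$. Then

$$U(Z)=\sum_i\lambda_i\,\mathbb E\hat\xi_i^2.\tag{3}$$

Put $r_i=I(\xi_i;Z)$. Independence of the $\xi_i$ gives $\sum_ir_i\le R$, and the Gaussian maximum-entropy bound gives $\mathbb E\hat\xi_i^2\le1-e^{-2r_i}$. So the terms with $i>m$ contribute at most $V(R)$.

Let $\bar\xi_g$ be $\xi_g$ clipped to $[-b,b]$, where $b^2=2\ln(1/\tau)$. Then

$$\mathbb E(\xi_g-\bar\xi_g)^2=\sqrt{2/\pi}\int_0^\infty y^2e^{-(b+y)^2/2}\,dy\le e^{-b^2/2}=\tau.$$

Set $P(S=g\mid X)=(1+\bar\xi_g/b)/(2m)$ for $1\le g\le m$, and give the remaining probability to group $0$. Thus $dP_g/d\mu=1+\bar\xi_g/b$.

The law of $Z$ is a mixture of its laws in the groups, so it is within $\tau$ of each of them. Hence $\mathbb E|\mathbb E[\bar\xi_g\mid Z]|\le2b\tau$, and $\mathbb E(\mathbb E[\bar\xi_g\mid Z]^2)\le2b^2\tau$. The triangle inequality gives

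$$\mathbb E\hat\xi_g^2\le\tau\big(2\sqrt{\ln(1/\tau)}+1\big)^2\le5\tau\ln(e/\tau).$$

If instead the group means agree, then $\mathbb E\hat\xi_g\bar\xi_g=0$. So $\mathbb E\hat\xi_g^2=\mathbb E\hat\xi_g(\xi_g-\bar\xi_g)$, and Cauchy–Schwarz gives $\mathbb E\hat\xi_g^2\le\tau$. ∎

An encoder with $k$ outputs has $I(X;Z)\le\ln k$. Letting $\tau\to0$ proves the upper bounds in Theorem 4.2.

Together, the two theorems show that, in the worst case at a given mutual information, protection against all classifiers costs no more than equalizing the group means of the reconstruction.

## 5 Deriving Asymptotically Optimal Restricted Encoders

We prove the lower bound on $U^\star(k)$ in Theorem 4.2(b). We decompose $\mu$ into nearly fair Gaussians, sample $k-1$ of them, and correct the resulting cells to make them perfectly fair. This takes three lemmas.

**Candidate directions.** Consider a law $\nu$ with mean $a$ and covariance $C\succ0$, whose eigenvalues are $\lambda_1(C)\ge\dots\ge\lambda_d(C)$. Let $W\in\mathbb R^{m+1}$ consist of its top $m+1$ standardized principal components, with ties resolved by a fixed measurable rule. For a unit vector $u\in\mathbb R^{m+1}$, write

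$$\xi_u=\langle u,W\rangle=\langle\omega,X-a\rangle .$$

Under $\nu$, this variable has mean $0$ and variance $\omega^\top C\omega=1$. Expanding in the eigenbasis of $C$ gives

$$|\omega|^2\le1/\lambda_{m+1}(C),\qquad|C\omega|^2\ge\lambda_{m+1}(C).\tag{4}$$

**Lemma 5.1** (Bounding progress). *Let $0<c\le1$. Suppose that random matrices $0\preceq C_j\preceq\Sigma$ satisfy*

$$\mathbb E\operatorname{tr}C_{j+1}\le\mathbb E\operatorname{tr}C_j-c\,\mathbb E\lambda_{m+1}(C_j)\qquad(0\le j<T).$$

*Then $\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}C_T\ge V(cT/2)$.*

*Proof.* Define

$$\Theta(v)=\max\Big\{0,\ \max_{1\le l\le d-m}\frac{\lambda_{m+1}+\dots+\lambda_{m+l}-v}{l}\Big\}.$$

This function is convex and 1-Lipschitz. By (2), $V'(R)=2\Theta(V(R))$.

If $0\preceq C\preceq\Sigma$, then $\lambda_i(C)\le\lambda_i$ for all $i$. So for every $l$,

$$\operatorname{tr}\Sigma-\operatorname{tr}C\ge\sum_{i=m+1}^{m+l}\big(\lambda_i-\lambda_{m+1}(C)\big).$$

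It follows that $\lambda_{m+1}(C)\ge\Theta(\operatorname{tr}\Sigma-\operatorname{tr}C)$. By Jensen's inequality, $v_j=\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}C_j$ satisfies $v_{j+1}\ge v_j+c\,\Theta(v_j)$.

Concavity of $V$ gives $V(R+c/2)\le V(R)+c\,\Theta(V(R))$. Since $v\mapsto v+c\,\Theta(v)$ is nondecreasing and $v_0\ge0$, the claim follows by induction. ∎

**Lemma 5.2** (Decomposing the features). *Assume $\Sigma\preceq I$. Let $R\ge1$ and $\zeta>0$, and let $\varphi:\mathbb R^d\to\mathbb R^r$ be bounded and measurable, with $r\le m$. There is an encoder $Z$ such that $X$ given $Z=z$ has law $N(a_z,C_z)$ with $C_z\preceq\Sigma$. Writing $\ell_z$ for the density of this law with respect to $\mu$, it satisfies:*

1. *$\mathbb E|a_Z|^2\ge V(R)-\zeta$;*
2. *$\mathbb E\,\big|\mathbb E[\varphi(X)\mid Z]-\mathbb E\varphi(X)\big|\le\zeta$;*
3. *$P\big(\ln\ell_Z(X)>R+2\sqrt{RL}+L\big)\le e^{-L}$ for all $L>0$;*
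4. *$\mathbb E|a_Z|^4\le100R^2$.*

*Proof.* Take $T$ large. Put $c=1-e^{-2R/T}$ and $\eta^2=c/(1-c)$. The representation consists of $T$ successive observations.

Suppose the current conditional law is $N(a,C)$. Choose, measurably, a unit vector $u$ with $\operatorname{Cov}(\varphi(X),\xi_u)=0$ under this law. It exists because there are at most $m$ homogeneous linear equations in $m+1$ unknowns. Observe $Y=\eta\xi_u+\gamma$, where $\gamma$ is a fresh standard Gaussian.

The new conditional law is Gaussian, with

$$C'=C-c\,C\omega\omega^\top C,\qquad\det C'=(1-c)\det C.$$

Given the past, the increment of its mean has law $N(0,C-C')$.

*Claim 1.* By (4) and Lemma 5.1, $\mathbb E|a_Z|^2\ge V(cT/2)$. This tends to $V(R)$ as $T\to\infty$.

*Claim 2.* Condition on the past. The variables $\xi_u$ and $Y/\sqrt{1+\eta^2}$ are standard Gaussians with correlation $\sqrt c$. Passing from $\mathbb E[\varphi\mid\xi_u]$ to $\mathbb E[\varphi\mid Y]$ therefore multiplies the Hermite coefficient of degree $j$ by $c^{j/2}$. The coefficient of degree one vanishes by the choice of $u$.

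Each increment of the martingale of conditional means of $\varphi$ thus has second moment at most $c^2\|\varphi\|_\infty^2$. Their sum is at most $4R^2\|\varphi\|_\infty^2/T$, which tends to zero.

*Claim 3.* Put $b=\Sigma^{-1/2}a_Z$ and $H=I-\Sigma^{-1/2}C_Z\Sigma^{-1/2}$. Then $0\preceq H\prec I$ and $\det(I-H)=e^{-2R}$, so $\operatorname{tr}H\le2R$.

The vector $b$ is a sum of conditionally centered Gaussian increments whose conditional covariances add up to $H$. Hence $\mathbb E\exp(\langle y,b\rangle-\frac12y^\top Hy)=1$ for every fixed $y$. Following the method of mixtures (de la Peña et al., 2004), integrate over $y\sim N(0,\rho I)$:

$$\mathbb E\Big[\det(I+\rho H)^{-1/2}\exp\big(\tfrac12b^\top(\rho^{-1}I+H)^{-1}b\big)\Big]=1.\tag{5}$$

For $0<\alpha<1$, a Gaussian integral gives

$$\mathbb E[\ell_Z(X)^\alpha\mid Z]=e^{\alpha R}\det(I+\alpha H)^{-1/2}\exp\big(\tfrac{\alpha(1+\alpha)}2\,b^\top(I+\alpha H)^{-1}b\big).$$

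Take $\rho=\alpha/(1-\alpha)$. For every eigenvalue $h\in[0,1]$ of $H$,

$$\frac{\alpha(1+\alpha)}{1+\alpha h}\le\frac1{\rho^{-1}+h},\qquad\frac{1+\rho h}{1+\alpha h}\le e^{(\rho-\alpha)h}.$$

Comparison with (5) yields

$$\mathbb E\,e^{\alpha(\ln\ell_Z(X)-R)}\le e^{R\alpha^2/(1-\alpha)}.$$

Markov's inequality with $\alpha=\sqrt L/(\sqrt R+\sqrt L)$ proves the claim.

*Claim 4.* Taking $\rho=1$ in (5) gives $\mathbb Ee^{|b|^2/4}\le e^R$. Thus $P(|b|^2>4R+4y)\le e^{-y}$ for $y\ge0$, and

$$(\mathbb E|b|^4)^{1/2}\le4(R+\sqrt2)\le10R.$$

Finally, $|a_Z|\le|b|$ because $\Sigma\preceq I$. ∎

Making the cells exactly fair requires care, because $f$ may be concentrated on very rare inputs. The next lemma handles such inputs. It is a version for general measures of the row reweighting theorem of Cohen et al. (2015, Theorem 2).

**Lemma 5.3** (Reweighting rare inputs). *Let $0<\delta<1$ and $K=m/\delta$. There are functions $w:\mathbb R^d\to[0,1]$ and $\varphi:\mathbb R^d\to\mathbb R^r$ with $r\le m$, and a matrix $J$, such that*

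$$\mathbb E(1-w)\le\delta,\qquad wf=J\varphi,\qquad\mathbb E\varphi\varphi^\top=I,\qquad|\varphi|^2\le K.$$

*Proof.* Start with $A_0=\mathbb Eff^\top+I$ and define

$$w_j^2=\min\{1,\ K/(f^\top A_j^{-1}f)\},\qquad A_{j+1}=\mathbb E[w_j^2ff^\top]+2^{-j-1}I,$$

where $K/0=\infty$. By induction, $A_j$ is nonincreasing in the semidefinite order and $w_j$ is nonincreasing pointwise. Call the limits $A$ and $w$. Then $A=\mathbb E[w^2ff^\top]$.

On $\{w_j<1\}$ we have $w_j^2f^\top A_j^{-1}f=K$. Therefore

$$K\,P(w_j<1)\le\operatorname{tr}(A_j^{-1}A_{j+1})\le m.$$

These events increase to $\{w<1\}$, so $P(w<1)\le\delta$.

The inequality $w_j^2ff^\top\preceq KA_j$ passes to the limit. Thus $wf$ lies in the range of $A$, and we can take $\varphi=A^{-1/2}wf$ in orthonormal coordinates on that range. ∎

**Applying the lemmas.** We show that for $R\ge2$ and $L=\ln m+12\ln R$,

$$\ln(k-1)\ge R+2\sqrt{RL}+3L\quad\Longrightarrow\quad U^\star(k)\ge V(R)-83\lambda_{m+1}/R.\tag{6}$$

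By (3), lowering $\lambda_1,\dots,\lambda_m$ to $\lambda_{m+1}$ can only decrease $U$, and it leaves $V$ unchanged. After rescaling, we may assume $\lambda_1=\dots=\lambda_{m+1}=1$.

Fix an attribute. Apply Lemma 5.3 with $\delta=R^{-4}$, so that $e^{-L}=\delta^2/K$. Then apply Lemma 5.2 to the resulting $\varphi$, with $\zeta=\delta^2/\sqrt K$.

*Step 1: sampling cells.* This step is the soft covering argument (Cuff, 2013). Draw $N=k-1$ independent copies of $Z$, with densities $\ell_i$ and means $a_i$. Put

$$\bar\ell=\frac1N\sum_i\ell_i,\qquad q_i=\frac{\ell_i}{N\max\{1,\bar\ell\}}.$$

Then $\sum_iq_i\le1$, and the unassigned mass is $\beta=\int(1-\bar\ell)_+\,d\mu$.

Let $M=\exp(R+2\sqrt{RL}+L)$. For almost every $x$, we have $\mathbb E\ell_i(x)=1$, so the average of the variables $\ell_i(x)\mathbf 1\{\ell_i(x)\le M\}$ has variance at most $M/N$. Consequently,

$$\mathbb E\beta\le P(\ell_Z(X)>M)+\sqrt{M/N}\le2e^{-L}=2\delta^2/K.$$

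*Step 2: making the cells fair.* Put $t_i=N\int\varphi q_i\,d\mu-\int\varphi\,d\mu$. We have $Nq_i\le\ell_i$, and by symmetry $\mathbb E\int(\ell_i-Nq_i)\,d\mu=\mathbb E\beta$. Hence

$$\mathbb E|t_i|\le\zeta+\sqrt K\,\mathbb E\beta\le3\delta^2/\sqrt K.$$

Call $i$ *good* if $|t_i|\le\delta/\sqrt K$. This fails with probability at most $3\delta$. For good $i$, define

$$q_i'=\frac1{1+2\delta}\Big(wq_i+\frac{1-w+\delta-w\langle t_i,\varphi\rangle}{N}\Big),$$

and otherwise let $q_i'=0$. Since $|\langle t_i,\varphi\rangle|\le\delta$ for good $i$,

$$\mathbf 1\{i\text{ good}\}\frac{wq_i}{1+2\delta}\le q_i'\le\frac{\ell_i+1}N,\qquad\sum_iq_i'\le1.\tag{7}$$

Send $x$ to cell $i$ with probability $q_i'(x)$, and to cell $k$ with the remaining probability. For good $i$, the identities $\mathbb Ef=0$ and $wf=J\varphi$ give

$$N(1+2\delta)\int fq_i'\,d\mu=J\Big(N\int\varphi q_i\,d\mu-\int\varphi\,d\mu-\mathbb E[\varphi\varphi^\top]\,t_i\Big)=0.$$

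Cell $k$ is then also fair, because $\mathbb Ef=0$. So the encoder is perfectly fair for every outcome of the sampling.

*Step 3: bounding the utility.* Predict $a_i$ in cell $i\le N$ and $0$ in cell $k$. This shows that

$$U\ge\sum_i\int\Phi(i,x)\,q_i'(x)\,d\mu(x),\qquad\Phi(i,x)=2\langle x,a_i\rangle-|a_i|^2.$$

Consider the measures $Q$ and $Q'$ on triples (sample, $i$, $x$) with densities $\ell_i/N$ and $q_i'$. The first is a probability measure with $\int\Phi\,dQ=\mathbb E|a_Z|^2$. The second has mass at most one.

Both dominate the measure given by the left side of (7), whose mass is at least

$$1-\mathbb E\beta-3\delta-\delta-2\delta\ge1-8\delta.$$

The four deductions come from unassigned mass, indices that are not good, the factor $w$, and the denominator. Thus $\|Q-Q'\|_1\le16\delta$.

The second moment of $2\langle X,a_Z\rangle-|a_Z|^2$ is at most $\mathbb E|a_Z|^4+4\mathbb E|a_Z|^2\le140R^2$. This holds both under the joint law of $(X,Z)$ and when they are independent, since $C_Z\preceq\Sigma\preceq I$. By (7), $\int\Phi^2\,d(Q+Q')\le420R^2$. Cauchy–Schwarz now gives

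$$\int\Phi\,dQ'\ge V(R)-\zeta-\sqrt{16\delta\cdot420R^2}\ge V(R)-83/R.$$

Fix a sample whose encoder achieves at least this value.

*Step 4: removing randomness.* Fairness and utility depend only on the integrals of $1$, $x$ and $f$ over the cells. Fact A.4 gives a deterministic encoder with the same integrals. This proves (6).

**Choosing the rate.** By enlarging $c_0$, we may assume that $\ln(G\ln k)/\ln k$ is below a small absolute constant. Put

$$R_0=\ln(k-1),\qquad L_0=\ln m+12\ln R_0,\qquad R=R_0-2\sqrt{R_0L_0}-3L_0.$$

Then $R\ge R_0/2\ge2$, and (6) applies. We have $V(R)\ge(R/\ln k)\,V(\ln k)$ by concavity, and $V(\ln k)\ge\lambda_{m+1}/2$ by (1). Theorem 4.2(b) follows. ∎

## 6 Oblique Trees as Fair Restricted Encoders

The cells of Section 5 have no simple description. We now show that trees come within a constant factor of them in rate.

In this section, $\mu$ may be any law with a log-concave density with respect to $N(0,\Sigma)$. We keep the definition of $U$, so a bound $U\ge v$ means that the squared loss is at most $\operatorname{tr}\Sigma-v$.

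**Splits.** At a node with conditional law $\nu$, choose a unit vector $u$ and form $\xi_u$ as in Section 5. Emit a bit $B\in\{\pm1\}$ with $\mathbb E[B\mid X]=h(\xi_u)$. A *hard* split uses $h(y)=\operatorname{sign}y$, and a *soft* split uses $h(y)=\tanh(\eta y)$. The representation is the leaf reached after $T$ splits.

**Theorem 6.1.** *For every such $\mu$ and every attribute with $G\le d$ values:*

*(a) Some perfectly fair hard tree of depth $T$ has $U(Z)\ge V(T/4)$.*

*(b) For every $R,\zeta>0$, some perfectly fair soft tree has $I(X;Z)\le R$ and $U(Z)\ge V(R)-\zeta$.*

*Proof.* The map

$$u\longmapsto\int f\,h(\xi_u)\,d\nu\in\mathbb R^m\tag{8}$$

is odd and continuous on the unit sphere of $\mathbb R^{m+1}$. For hard splits, continuity follows from dominated convergence, since $\nu$ has a density. By Fact A.3 the map has a zero, which we choose as $u$.

The children have laws proportional to $(1\pm h(\xi_u))\nu$. So if $f$ has mean zero at a node, it has mean zero at both children. The tree is therefore perfectly fair.

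The factors $1\pm h(\xi_u)$ are log-concave. By Facts A.1 and A.2, every node has covariance $C\preceq\Sigma$, and $\xi_u$ is log-concave there. By (4), the split decreases the conditional squared loss by

$$\mathbb E\,|\mathbb E[X\mid B]-a|^2\ge\lambda_{m+1}(C)\,\mathbb E\big(\mathbb E[\xi_u\mid B]^2\big).\tag{9}$$

(a) Given the bit of a hard split, $|\xi_u|$ is nonnegative and log-concave. Fact A.2 gives $\mathbb E[\xi_u^2\mid B]\le2\,\mathbb E[\xi_u\mid B]^2$. The last factor in (9) is thus at least $1/2$, and Lemma 5.1 applies with $c=1/2$.

(b) Let $\kappa$ be the fourth-moment bound in Fact A.2. Using $y\tanh y\ge y^2-y^4/3$, for small $\eta$ the last factor in (9) is at least

$$(\mathbb E\,\xi_uB)^2=\big(\mathbb E\,\xi_u\tanh(\eta\xi_u)\big)^2\ge\eta^2(1-\kappa\eta^2/3)^2.$$

The relative entropy of a bit with mean $\tanh y$ with respect to a uniform bit is $y\tanh y-\ln\cosh y\le y^2/2$. So each level adds at most $\eta^2/2$ to $I(X;Z)$.

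Take $\eta^2=2R/T$. Then $I(X;Z)\le R$, and Lemma 5.1 gives $U(Z)\ge V\big(R(1-\kappa\eta^2/3)^2\big)$. Let $T\to\infty$. ∎

Part (b) completes Theorem 4.2(a). Part (a) gives Theorem 4.2(c), since $V$ is concave and $1/(4\ln2)>0.36$.

**Learning the splits.** For two groups, the hard splitting rule rotates a hyperplane through the node's mean until the groups are balanced. Its normal stays in the plane of the top two principal directions. In general, only $m$ parameters per node depend on the attribute. This leads to a sample bound with no dependence on $d$.

**Theorem 6.2.** *Suppose that $\mu$ is as above and known, and that each group has probability at least a known $p>0$. From $n$ independent samples per group, one can construct a hard tree with $k=2^T$ leaves such that $U(Z)\ge V(T/4)$ always and, with probability at least $1-\epsilon$,*

$$\Delta(Z)=O\Big(G^{3/2}\sqrt{\frac{k\ln(n/(p\epsilon))}{n}}\Big).$$

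*The implied constant is absolute.*

*Proof.* Put $s=p/n$. Fix an $s^{3/2}$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3s^{-3/2})^{G}$. For a node with cell $A$, define

$$e_g(A,u)=\int_A\operatorname{sign}(\xi_u)\,d(P_g-P_0),$$

and let $\hat e_g$ be its empirical version. Choose $u_A\in\mathcal N$ to minimize $\sum_g|\hat e_g(A,u)|$. The utility argument in Theorem 6.1(a) holds for every choice of directions, so only fairness needs proof.

Let $u^*$ be a zero of (8) at $A$, and let $u'$ be its nearest net point. By Fact A.2 and Chebyshev's inequality, their splits disagree with conditional probability at most

$$\nu(|\xi_{u^*}|\le s)+\nu(|\xi_{u^*}-\xi_{u'}|>s)\le3s.$$

Since $|f_g|\le1/p$, we get $|e_g(A,u')|\le6\mu(A)/n$.

There are at most $(2|\mathcal N|)^{2^j}$ pairs consisting of a depth-$j$ tree with directions in $\mathcal N$ and a union of its leaves. Put

$$r_j=\sqrt{2^j\ln(4|\mathcal N|G/\epsilon)/(2n)}.$$

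By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\epsilon$. For every $j\ge1$, every such tree and every group, the empirical and true leaf distributions are within $r_j$ in total variation.

On this event, $\sum_A|\hat e_g-e_g|\le4r_j$ for any net directions at the nodes $A$ of depth $j-1$. Comparing the chosen directions with the points $u'$ gives

$$\sum_A\sum_g|e_g(A,u_A)|\le6m/n+8mr_j.$$

Since $|x|+|y|\le|x+y|+|x-y|$, the quantity $\sum_g\sum_{\text{leaves }A}|(P_g-P_0)(A)|$ grows by at most this amount at level $j$. It starts at zero, and its final value is at least $2\Delta(Z)$. Summing the geometric sequence $r_j$ proves the bound. ∎

The result is a restricted encoder, so FARE's certification procedure applies to it on held-out data. That certificate remains valid even if our assumption on $\mu$ fails.

## 7 Examples

We take $X\sim N(0,I_d)$, for which

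$$V(R)=(d-m)\big(1-e^{-2R/(d-m)}\big).$$

**Many groups.** Suppose that $d\to\infty$ with $m/d\to\alpha<1$ and $(\ln k)/d\to\rho>0$. By Theorem 4.2(b), the optimal worst-case fraction of retained variance converges to

$$(1-\alpha)\big(1-e^{-2\rho/(1-\alpha)}\big).$$

**The cost of fairness at equal rate.** Without fairness, $R$ nats retain $d(1-e^{-2R/d})$. Differentiating in the dimension shows that this exceeds $V(R)$ by at most $2mR^2/(d-m)^2$. At unlimited rate the difference is $m$. So when $R\ll d-m$, perfect fairness adds very little to the loss already caused by compression.

**Axis-aligned trees.** Let $G=2$, and let $P(S=1\mid X)$ be a strictly increasing function of $X_1+\dots+X_d$. Then $P(S=1\mid X_j)$ is strictly increasing for each $j$, so every split $X_j\le v$ is unfair. If leaves have distinct representations, as in FARE, a consumer can recover the root split. The only perfectly fair tree of this kind therefore retains nothing. An oblique tree of depth $T$ retains at least $(d-1)(1-e^{-T/(2(d-1))})$.

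**The constant for trees.** Two cells retain at most $2/\pi$, the value of the optimal two-point Gaussian quantizer. For fixed $m$, we have $V(\ln2)\to2\ln2$ as $d\to\infty$. Hence the constant $0.36$ in Theorem 4.2(c) cannot be raised to $0.46$ for all $k$, whatever the shape of the cells.

## 8 Limitations and Future Work

The matching bounds concern Gaussian features, squared loss and the worst attribute. A particular attribute may be much easier, and we prove nothing about classification accuracy. Theorem 4.2(b) is an existence result that uses the full joint distribution. Its error term decays slowly, so the tree bound is the relevant one at the cell counts used by FARE. Theorem 6.2 assumes a known feature distribution, and its search is exponential in $G$. We have not evaluated the trees on real data. It remains open whether deterministic oblique trees can attain $(1-o(1))V(\ln k)$ uniformly in the dimension.

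## 9 Conclusion

For Gaussian features, the worst-case cost of hiding an attribute with $G$ values from all classifiers is the loss of the top $G-1$ principal components, at every information rate. Restricted encoders attain this limit asymptotically, and oblique trees attain it within a constant factor.

## A Mathematical Details

**Fact A.1** (Brascamp and Lieb, 1976). A probability law with a log-concave density with respect to $N(0,\Sigma)$ has covariance $C\preceq\Sigma$.

**Fact A.2** (see Lovász and Vempala, 2007, Section 5). Marginals of log-concave laws are log-concave. A real log-concave variable with mean $0$ and variance $1$ has density at most $1$ and fourth moment at most an absolute constant $\kappa$. A nonnegative log-concave variable $Y$ satisfies $\mathbb EY^2\le2(\mathbb EY)^2$.

**Fact A.3** (Borsuk–Ulam). Every continuous odd map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero.

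**Fact A.4** (Dvoretzky, Wald and Wolfowitz, 1951). Let $\mu$ be an atomless probability measure, and let $F$ be an integrable function with values in a finite-dimensional space. If $q_1,\dots,q_k\ge0$ are measurable and sum to one, there is a measurable partition $A_1,\dots,A_k$ with $\int_{A_i}F\,d\mu=\int Fq_i\,d\mu$ for every $i$.
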